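# Storing Data on Short DNA Molecules: Capacity for Every Finite-Mean Sampling Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unordered pool of at most $M$ molecules of length $L=\beta\log M$, with $\beta<1$, holds data only in the multiplicities of its strings. Shomorony and Heckel let each molecule be read a random number of times, with an arbitrary law $Q$. They placed the number of storable bits between order $M^\beta$ and $(1/\beta-1)M^\beta L$, and asked for the correct scaling. Later work treated Poisson and multinomial sampling.

We determine the short-molecule capacity for every $Q$ with finite positive mean, both for error-free reads and for reads through a binary symmetric channel. The answer is explicit in the tail and the truncated second moment of $Q$. For such $Q$ and error-free reads, we also show how far the two original bounds can be moved. The upper bound is attained only by deterministic sampling, and otherwise drops by a factor of at least two. The lower bound rises to $(2-o(1))M^\beta\log L$, and an example shows that the constant $2$ is optimal.

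## 1 Introduction

A DNA archive is a pool of molecules with no spatial order. It is read by amplifying the pool and sequencing a sample, so one stored molecule may be seen many times while another is lost. Shomorony and Heckel [1] model this as follows. Each of $M$ binary strings of length $L=\beta\log M$ is read an independent number of times with law $Q=(q_0,q_1,\dots)$. The reads pass through a memoryless channel and are shuffled. For error-free reads and $\beta>1$, they show that the capacity is $(1-q_0)(1-1/\beta)$, so that $Q$ matters only through $q_0$.

When $\beta<1$ there are only $M^\beta$ different strings, and the message must be written in their multiplicities. For this regime, [1, Section 5.3] gives an upper bound of $(1/\beta-1+o(1))M^\beta L$ bits and an index-based scheme that stores $\Theta(M^\beta)$ bits. Neither bound depends on $Q$, and the true scaling is left open.

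The question has since been answered for error-free reads drawn uniformly with replacement, the fixed-size version of a Poisson $Q$. There the answer is half of the upper bound [3, 4]. Amplification, however, is multiplicative, and it can give a few molecules far more copies than a Poisson law would. Our goal is to answer the question for general $Q$. It turns out that the tail of $Q$ decides both the capacity and the order of growth.

### 1.1 Contributions

Let $N\sim Q$, and let $g=M^{1-\beta}$ be the number of molecules available per string. Write
$$P(t)=\Pr(N>t),\qquad V(t)=\mathbb E[N^2\mathbf 1\{N\le t\}].$$
For $D\ge1$ define
$$\Lambda(g,D)=\sup_{t\ge0}\frac{\min\{g,\,1/P(t)\}}{D+V(t)},\qquad \Phi(g,D)=\tfrac12\log^+\Lambda(g,D),\tag{1}$$
where $1/0=\infty$ and $\log^+u=\max\{\log u,0\}$.

**Capacity for error-free reads.** Suppose that $Q$ has finite mean and is not a point mass. We show that the best codes store
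$$M^\beta\big[(1+o(1))\,\Phi(g,1)+O(\log L)\big]$$
bits. The converse allows the decoder to use any arithmetic structure in the support of $Q$, and shows that this structure does not help. With an infinite mean it can help, and the formula can fail.

**The worst sampling distribution.** With error-free reads, every $Q$ with finite positive mean supports $(2-o(1))M^\beta\log L$ bits, and we exhibit one that supports no more. Thus the best guarantee valid for all such $Q$ exceeds the index-based bound by a factor of only $\Theta(\log L)$. If infinite means are allowed, the sharp constant is $1$ in place of $2$.

The following table lists some consequences for error-free reads. Each entry is exact up to a factor $1+o(1)$.

| Sampling distribution | Storable bits |
|---|---|
| point mass at a positive integer | $(1/\beta-1)M^\beta L$ |
| finite nonzero variance | $\frac12(1/\beta-1)M^\beta L$ |
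| $P(t)=\Theta(t^{-\alpha})$, $1<\alpha<2$ | $(1-1/\alpha)(1/\beta-1)M^\beta L$ |
| $P(t)=\Theta(t^{-1}2^{-(\log t)^\gamma})$, $0<\gamma<1$ | $(1/\beta-1)^\gamma M^\beta L^\gamma$ |
| worst case with finite positive mean | $2M^\beta\log L$ |
| worst case with $q_0<1$ | $M^\beta\log L$ |

**Capacity for noisy reads.** Let the reads pass through a binary symmetric channel (BSC) with crossover probability $0<p<1/2$. For every $Q$ with finite positive mean, pools of at most $M$ molecules store
$$M^\beta\big[\Phi\big(g,(1-2p)^{-L}\big)+o(L)\big]$$
bits, and no more. For a power-law tail with index in $(1,2)$, this implies that substitutions cost no capacity until $p$ reaches an explicit positive threshold.

### 1.2 Related literature

The value $\frac12(1/\beta-1)$ for Poisson sampling was conjectured in [2, Conjecture 4], by analogy with the discrete-time Poisson channel [12]. For multinomial sampling, Gerzon, Shomorony and Weinberger [3] proved the converse, and achievability for $\beta>1/2$. Tamir, Weinberger and Guillén i Fàbregas [4] extended achievability to all $\beta<1$.

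Noisy reads have been studied under the same sampling model. Gerzon, Shomorony and Weinberger [5] obtain an achievable rate with a log-determinant penalty for $\beta>2/3$, and use the noise-free bound as their converse. For finite-variance $Q$, the noise term in our formula equals their penalty. Concatenated schemes appear in [7], and Su, Wang and Guruswami [6] give low-complexity schemes. From [6] we take the use of equally spaced multiplicities under an outer code, and the control of read noise through its Euclidean norm in the Fourier basis. These works do not treat a general $Q$.

For long molecules, the results of [1] were extended in [8, 9], among others. Permutation channels over a fixed alphabet are studied in [10, 11]. The channel that maps an integer $x$ to a sum of $x$ independent draws from $Q$ also underlies sticky channels [14], where the object of study is its capacity per unit cost. Our worst-case bounds are doubly logarithmic in $g$, like the high-power capacity of noncoherent fading [13], and the geometric spacing of inputs in Appendix C is familiar from that setting. The main analytic tool in our converse is Esseen's Fourier proof of the Kolmogorov–Rogozin inequality [15, 16].

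## 2 Problem setting and channel models

Fix $\beta\in(0,1)$, a law $Q$ on the nonnegative integers with $q_0<1$, and $p\in[0,1/2)$. All three are known to the encoder and the decoder. We let $L\to\infty$ and set
$$M=\lceil 2^{L/\beta}\rceil,\qquad K=2^L,\qquad g=M/K.$$
We identify $K$ with $M^\beta$, and note that $\log g=(1/\beta-1)L+o(1)$. Logarithms are binary. Implied constants depend only on $(\beta,Q,p)$, and $L$ is always taken to be large.

A codeword is a pool of at most $M$ molecules, as in [4]. The model in [1] has exactly $M$ molecules, and Section 5.3 discusses the difference. We describe a pool by its count vector $X\in\mathbb Z_+^K$, indexed by strings $a\in\{0,1\}^L$. Let $Z_x$ denote a sum of $x$ independent copies of $N\sim Q$. The channel acts in two steps.

1. String $a$ produces $S[a]$ reads. Given $X$, the $S[a]$ are independent, and $S[a]$ has the law of $Z_{X[a]}$.
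2. Every bit of every read is flipped independently with probability $p$. The decoder sees the histogram $Y\in\mathbb Z_+^K$ of the resulting strings.

A sequence of codes $\mathcal C$, one for each $L$, is *reliable* if its average error probability $P_e$ tends to zero. The *short-molecule capacity* $\tilde C$ is the supremum, over reliable sequences, of
$$\liminf_{L\to\infty}\frac{\log|\mathcal C|}{M^\beta L}.$$
Proposition 1 of [1] is the bound $\tilde C\le1/\beta-1$. It holds here because there are only $\binom{M+K}{K}\le(e(g+1))^K$ pools.

We write $\lambda=\mathbb E N$ and $\mu(t)=\mathbb E[N\mathbf 1\{N\le t\}]$. A union bound on the summands larger than $t$, together with Chebyshev's inequality for the truncated sum, gives
$$\Pr\big(|Z_x-x\mu(t)|\ge s\big)\le xP(t)+xV(t)/s^2.\tag{2}$$
We will also use that $\Lambda$ is nondecreasing in $g$, and that $\Lambda(cg,D)\le c\,\Lambda(g,D)$ for $c\ge1$.

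## 3 Short-molecule capacity for the noise-free channel

In this section $p=0$, so $Y=S$. If $Q$ is a point mass, the decoder sees $X$ exactly and $\tilde C=1/\beta-1$. The following theorem covers all other laws with finite mean.

**Theorem 1.** *Let $p=0$, and suppose that $Q$ has finite mean and is not a point mass. There is a reliable sequence of codes with*
$$\log|\mathcal C|\ge M^\beta\big[(1-o(1))\Phi(g,1)-O(\log L)\big],$$
*and every reliable sequence satisfies*
$$\log|\mathcal C|\le M^\beta\big[(1+o(1))\Phi(g,1)+O(\log L)\big].$$

To interpret (1), call a molecule an outlier if it is read more than $t$ times. A string stored in $n\ll\min\{g,1/P(t)\}$ copies respects the budget and rarely has an outlier. Its read count then fluctuates by about $\sqrt{nV(t)}$, so about $\sqrt{n/V(t)}$ multiplicities can be told apart. The theorem says that the best choice of $t$ is all that can be gained.

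The first consequence relates the capacity to the moments of $Q$. It is proved in Appendix D, which also evaluates the examples in the table.

**Corollary 1.** *In the setting of Theorem 1, $\tilde C=\kappa\,(1/\beta-1)$, where $\kappa$ depends only on $Q$. If $\alpha=\sup\{s\le2:\mathbb EN^s<\infty\}$, then*
$$1-1/\alpha\le\kappa\le\alpha/4.$$
*For each $\alpha\in(1,2)$, each of the two bounds is attained by some $Q$.*

In particular $\kappa\le1/2$, with equality exactly when all moments of order below two are finite. At the other extreme, $\alpha=1$ forces $\tilde C=0$. The next theorem, proved in Appendix C, determines how little can be left in that case.

**Theorem 2.** *Let $p=0$.*

*(a) Every $Q$ with finite positive mean admits a reliable sequence with $\log|\mathcal C|\ge(2-o(1))M^\beta\log L$. For the finite-mean law*
$$q_j\propto\frac1{j^2\log j\,(\log\log j)^2},\qquad j\ge4,\tag{3}$$
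*every reliable sequence has $\log|\mathcal C|\le(2+o(1))M^\beta\log L$.*

*(b) Every $Q$ with $q_0<1$ admits a reliable sequence with $\log|\mathcal C|\ge(1-o(1))M^\beta\log L$. There is such a $Q$ for which every reliable sequence has $\log|\mathcal C|\le(1+o(1))M^\beta\log L$.*

Theorems 1 and 2(a) together answer the scaling question of [1] for $\beta<1$ and finite mean. Unless $Q$ is a point mass, the optimal order is $M^\beta(\Phi(g,1)+\log L)$.

### 3.1 Achievability

All our schemes restrict the multiplicities to a set of *levels* and use a random outer code.

**Lemma 1.** *Let $\mathcal A\subseteq\{0,\dots,\lfloor g\rfloor\}$ have $J$ elements, and let $X$ be uniform on $\mathcal A^K$. Suppose that from $Y$ one can compute at most $2^K$ vectors in $\mathcal A^K$ such that, with probability $1-o(1)$, one of them differs from $X$ in at most $\delta K$ coordinates. Then there is a reliable sequence with $\log|\mathcal C|\ge K[(1-\delta)\log J-3]$.*

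*Proof.* List all vectors within Hamming distance $\delta K$ of a computed vector. The list has at most $4^KJ^{\delta K}$ entries. Draw $\lceil J^{(1-\delta)K}8^{-K}\rceil$ independent uniform codewords, and decode to the unique codeword on the list. The stored codeword is listed with probability $1-o(1)$. The other codewords are independent of the list, so the probability that any of them is listed is at most $2^{-K}$. ∎

We choose the levels for a general $D\ge1$, since Section 4 needs the same construction. Let $t_0$ be the smallest positive point of the support of $Q$. Replacing a cutoff $t<t_0$ by $t_0$ loses at most a factor $1+t_0^2$ in (1). Hence some $t\ge t_0$ has ratio $\Omega(\Lambda(g,D))$, and for this $t$ we have $\mu:=\mu(t)\ge q_{t_0}$. Given $\omega\ge L$, set
$$n=\frac{\min\{g,1/P(t)\}}{L},\qquad \sigma^2=n\,(D+V(t)),\qquad d=\lceil\omega\sigma\rceil.\tag{4}$$
If $n<1$, then $\Phi(g,D)=O(\log L)$ and there is nothing to prove. Otherwise $\sigma\ge1$, and we take as levels the multiples of $d$ in $[0,n]$. Their number $J\ge\max\{1,n/d\}$ satisfies
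$$\log J\ge\Phi(g,D)-\log\omega-O(\log L).\tag{5}$$

By (2), every level $x$ has $\Pr(|Z_x-\mu x|\ge\mu d/4)\le1/L+16/(\mu\omega)^2\le2/L$. By Markov's inequality, with probability $1-o(1)$,
$$|S[a]-\mu X[a]|<\mu d/4\quad\text{for all but at most }K/\sqrt L\text{ strings }a.\tag{6}$$
For Theorem 1, take $D=1$ and $\omega=L$, and round each $S[a]/\mu$ to the nearest level. Lemma 1 with $\delta=1/\sqrt L$ gives the lower bound.

### 3.2 Motivation for the converse

The genie in [1] tags the molecules so that repeated reads can be discarded. This removes all features of $Q$ except $q_0$, so it cannot lead to (1).

It is also not enough to show that outliers make $Z_x$ fluctuate widely. If $N$ takes values in $\{0,1,t\}$ and $x<t$, then reducing $Z_x$ modulo $t$ deletes every outlier. A general $Q$ may offer such opportunities at infinitely many scales.

We therefore bound the probability of each individual value of $Z_x$. Since the mean is finite, inputs of size about $x$ compete for $O(x)$ output values. We find a scale $\ell$, roughly at least $\sqrt{xV(\ell)}$, up to which the small summands smooth out all arithmetic structure. The summands larger than $\ell$ spread the sum over a further factor $\sqrt{1+xP(\ell)}$, wherever their values lie. This leaves room for about
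$$\frac{x}{\ell\sqrt{1+xP(\ell)}}\lesssim\sqrt{\frac{\min\{x,1/P(\ell)\}}{V(\ell)}}$$
inputs, which matches the scheme above with cutoff $\ell$. The following lemma, proved in Appendix A, makes this precise.

**Lemma 2.** *Suppose that $0<\lambda<\infty$. Let $U$ be any random variable on $\{0,\dots,n\}$, where $n\le gL$. Let $D\ge1$, and let $\Delta$ be a positive integer. Assume one of the following:*

*(i) $Q$ is not a point mass, $D=1$, and $\Delta$ is the difference between the two smallest points of its support;*

*(ii) $\Delta^2\ge nD$.*

*Then, uniformly in these choices,*
$$I\big(U;\lfloor Z_U/\Delta\rfloor\big)\le\Phi(g,D)+O(\log L).$$

### 3.3 Converse

Let $X$ be the codeword of a uniform message. Fano's inequality gives
$$(1-P_e)\log|\mathcal C|\le1+I(X;Y).\tag{7}$$
Let $A$ be the set of the $\lceil K/L\rceil$ strings with the largest counts in $X$, with ties broken lexicographically. Let $n=\min_{a\in A}X[a]$. Then $n\le gL$, and $X[a]\le n$ outside $A$.

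A genie reveals $G=\big(A,(X[a],S[a])_{a\in A}\big)$. A nonnegative integer variable with mean $m$ has entropy at most $\log(e(1+m))$. Hence
$$H(G)\le K+|A|\big[\log(M+1)+\log(e(1+\lambda M))\big]=O(K).$$

Choose $\Delta$, as a function of $G$, to satisfy (i) or (ii) of Lemma 2. Let $T=(\lfloor S[a]/\Delta\rfloor)_{a\notin A}$. Given $(X,G)$, the counts $S[a]$ outside $A$ are still independent and have their original laws. Given $G$, the channel from $X$ to $T$ is therefore memoryless, and Lemma 2 applies to each coordinate. We obtain
$$\begin{aligned}I(X;Y)&\le H(G)+I(X;T\mid G)+I(X;Y\mid T,G)\\&\le K\big[\Phi(g,D)+O(\log L)\big]+I(X;Y\mid T,G).\end{aligned}\tag{8}$$
This holds for every $p$. For $p=0$ we use choice (i). Then $Y=S$, so the last term is at most $K\log\Delta=O(K)$. Together with (7), this proves Theorem 1. ∎

## 4 The noisy channel with short molecules

We now add substitutions. They move reads from one string to another, so the channel no longer acts separately on the coordinates of $X$.

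### 4.1 The capacity of the noisy channel

**Theorem 3.** *Let $0<p<1/2$, let $Q$ have finite positive mean, and set $D=(1-2p)^{-L}$. With pools of at most $M$ molecules, there is a reliable sequence with*
$$\log|\mathcal C|\ge M^\beta[\Phi(g,D)-o(L)],$$
*and every reliable sequence satisfies*
$$\log|\mathcal C|\le M^\beta[\Phi(g,D)+o(L)].$$
*In particular, $\tilde C=\liminf_{L\to\infty}\Phi(g,D)/L$.*

The two sources of randomness enter (1) through the sum $D+V(t)$, so for each cutoff only the larger one matters. Appendix D evaluates this for power laws.

**Corollary 2.** *Let $0\le p<1/2$. If $P(t)=\Theta(t^{-\alpha})$ with $1<\alpha<2$, then*
$$\tilde C=\min\Big\{\Big(1-\frac1\alpha\Big)\Big(\frac1\beta-1\Big),\ \frac12\Big(\frac1\beta-1+\log(1-2p)\Big)^+\Big\}.$$
*If $Q$ has finite nonzero variance, the same formula holds with $\alpha=2$.*

Substitutions thus cost nothing exactly when $\log\frac1{1-2p}\le(2/\alpha-1)(1/\beta-1)$. For example, with $\beta=1/2$ and $\alpha=3/2$, the capacity is $1/3$ for all $p\le0.1$. The bound of [1] for this case is $1$.

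Both halves of the proof use the spectrum of the $K\times K$ matrix $W$, whose entry $W(y|a)$ is the probability that $a$ is read as $y$. The Walsh characters are orthogonal eigenvectors of $W$, and the eigenvalue $(1-2p)^k$ has multiplicity $\binom Lk$.

Let $\mathcal E$ be the span of the characters with $|k-L/2|>L^{2/3}$, and let $\Pi$ be the orthogonal projection onto $\mathcal E^\perp$. In Euclidean operator norm,
$$\|W\|\le1,\qquad\|W\Pi\|\le D^{-1/2}2^{O(L^{2/3})},\qquad\|\Pi W^{-1}\|\le D^{1/2}2^{O(L^{2/3})}.\tag{9}$$
Hoeffding's inequality gives $\dim\mathcal E\le Ke^{-\Omega(L^{1/3})}$. A ball of radius $R\ge1$ in $\mathcal E$ has a $1$-net with at most $(3R)^{\dim\mathcal E}$ points. Therefore
$$\text{a ball of radius }2^{O(L)}\text{ in }\mathcal E\text{ has a }1\text{-net of size }2^{o(K)}.\tag{10}$$
Finally, each read adds an independent random unit vector to $Y$, so
$$\mathbb E\big[\|Y-WS\|^2\,\big|\,S\big]\le\sum_aS[a].\tag{11}$$

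For achievability, use the levels (4) with $\omega=2^{L^{3/4}}$. By (11) and Markov's inequality, with probability at least $1-2/L$,
$$\|Y-WS\|^2\le\lambda nKL\qquad\text{and}\qquad\|S\|\le\lambda ML.\tag{12}$$
The decoder forms the candidates $\hat S=\Pi W^{-1}Y+v$, where $v$ runs over a $1$-net of the ball of radius $\lambda ML$ in $\mathcal E$. By (10) there are at most $2^K$ candidates. Under (12), the net point closest to $S-\Pi S$ gives
$$\|\hat S-S\|\le1+\|\Pi W^{-1}\|\,\|Y-WS\|\le\sigma\sqrt K\,2^{O(L^{2/3})}.$$
For this candidate, at most $K2^{O(L^{2/3})}/\omega^2\le K/\sqrt L$ coordinates have $|\hat S[a]-S[a]|\ge\mu d/4$. By (6), rounding $\hat S/\mu$ to the nearest levels recovers all but $2K/\sqrt L$ coordinates of $X$. Lemma 1 and (5) give the lower bound of Theorem 3.

### 4.2 Converse

We use the genie of Section 3.3 with $\Delta=\lfloor\sqrt{nD}\rfloor+1$, which satisfies condition (ii) of Lemma 2. It remains to bound the last term in (8).

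**Lemma 3.** *In the setting of Theorem 3, with this choice of $\Delta$, every input distribution satisfies $I(X;Y\mid T,G)=O(KL^{2/3})$.*

Combining (7), (8) and Lemma 3 gives
$$(1-P_e)\log|\mathcal C|\le K\big[\Phi(g,D)+O(L^{2/3})\big].$$
Since $\Phi(g,D)=O(L)$ and $P_e\to0$, Theorem 3 follows. ∎

### 4.3 Intuition for Lemma 3

Given $T$ and $G$, each read count is known to within about $\sqrt{nD}$. In almost every direction, $W$ shrinks this uncertainty by a factor of about $\sqrt D$. So $Y$ is known to within about $\sqrt n$ per coordinate.

We need the substitutions to create that much randomness by themselves. The strings in $A$ supply it. Each was stored at least $n$ times, and a set that contains a $1/L$ fraction of all strings is large enough for its noisy reads to reach almost every output string. The proof is in Appendix B.

## 5 Discussion

For long molecules and error-free reads, the capacity depends on $Q$ only through the probability of losing a molecule. For short molecules it is governed by the molecules that are read unusually often. We end by examining our assumptions.

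### 5.1 Larger alphabets

Let the alphabet be $\Sigma$, with $\beta<1/\log|\Sigma|$, $K=|\Sigma|^L$ and $g=M/K$. The proofs of Theorems 1 and 2 do not use the alphabet, so both theorems hold with $K$ in place of $M^\beta$. The noisy result extends as follows.

**Theorem 4.** *Let $Q$ have finite positive mean. Let each letter pass through a channel whose matrix $w$ is invertible, doubly stochastic and entrywise positive. Then the two bounds on $\log|\mathcal C|$ in Theorem 3 hold with $K$ in place of $M^\beta$ and with $D=|\det w|^{-2L/|\Sigma|}$.*

*Proof.* The logarithm of a uniformly chosen singular value of $W=w^{\otimes L}$ is a sum of $L$ independent bounded variables, with total mean $-\frac12\log D$. Let $\mathcal E$ be spanned by the right singular vectors for which this sum deviates from its mean by more than $L^{2/3}$. Then (9) and (10) hold.

The only other uses of the BSC are in Appendix B.2. That argument needs $\sum_aW(y|a)=1$, which still holds. In it, replace $p$ by the smallest entry $w_{\min}$ of $w$, the replacement probability $2p$ by $|\Sigma|w_{\min}$, and $L+1$ by $|\Sigma|L$ in the size of a Hamming ball. Take $b=|\Sigma|^k$, which lies between $L$ and $L^{O(1)}$. The estimates are unchanged. ∎

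For the quaternary symmetric channel with error probability $0<p<3/4$, this gives $D=(1-4p/3)^{-3L/2}$.

### 5.2 Sampling distributions with infinite mean

With an infinite mean, the modular decoding of Section 3.2 can beat formula (1).

**Proposition 1.** *Let $p=0$. There is a $Q$ such that, along infinitely many $L$, we have $\Phi(g,1)\le\frac14\log g+O(1)$, and yet $(\frac12-o(1))M^\beta\log g$ bits can be stored with vanishing error probability.*

*Proof.* Put mass $2^{-j!}$ at $t_j=8^{j!}$ for $j\ge2$, and the remaining mass at $1$. For each large $j$, choose $L$ with $g=\Theta(4^{j!})$. A cutoff $t<t_j$ has $1/P(t)\le2^{j!}$, and a cutoff $t\ge t_j$ has $V(t)\ge g$. Hence $\Lambda(g,1)=O(\sqrt g)$.

On the other hand, $t_j$ divides every larger point of the support, and $g\,t_{j-1}<t_j$. For $x\le g$, the residue of $Z_x$ modulo $t_j$ is therefore exactly the sum of the summands below $t_j$. It has mean $x\mu(t_{j-1})$, where $\mu(t_{j-1})\ge1/2$, and variance at most $g\,t_{j-1}^2$. Levels spaced by $\lceil Lt_{j-1}\sqrt g\rceil$ are thus recovered with probability $1-o(1)$. There are $g^{1/2-o(1)}$ of them, and Lemma 1 applies. ∎

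### 5.3 Pools of exactly $M$ molecules

All our converses also apply to pools of exactly $M$ molecules. For achievability, fill up the pool with copies of the all-zero string, as in [6]. With error-free reads this spoils one coordinate, so every noise-free result is unchanged.

With noise, the padding replaces $n$ by $g$ in (12). The proof still works if the chosen cutoff has $n=\Omega(g/L)$, and this holds for the cutoffs used for Corollary 2 in Appendix D. So Corollary 2 also holds with exactly $M$ molecules. For irregular tails the best cutoff may have $n\ll g/L$, and we do not claim the lower bound of Theorem 3 under that convention.

### 5.4 Outlook

Proposition 1 shows that (1) does not extend to all laws with infinite mean, and it would be interesting to find a formula that does. Also, when $p>0$ and $\Phi(g,D)=o(L)$, Theorem 3 gives $\tilde C=0$ without identifying the order of growth. A noisy counterpart of Theorem 2 would require a finer analysis.

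## Appendix A. Proof of Lemma 2

Let $T=\lfloor Z_U/\Delta\rfloor$ and $B=\lceil\log(1+U)\rceil$. Given $B=j\ge1$, we have $2^{j-1}\le U<2^j$. So the conditional mean of $T$ is at most $2\lambda x/\Delta$ for every $x$ in this range. From $I(U;T)\le H(B)+I(U;T\mid B)$ we get
$$I(U;T)\le\log\big(2+\log(1+n)\big)+\max_{1\le x\le n}\Big[\log\big(e(1+2\lambda x/\Delta)\big)-H\big(\lfloor Z_x/\Delta\rfloor\big)\Big].\tag{13}$$
This holds for all positive integers $n$ and $\Delta$. The case $n=0$ of the lemma is trivial.

Let $m_x=\max_z\Pr(\lfloor Z_x/\Delta\rfloor=z)$. The entropy in (13) is at least $-\log m_x$. It therefore suffices to prove that, for $1\le x\le n$,
$$\frac{x\,m_x}{\Delta}=O\Big(1+L^{3/2}\sqrt{\Lambda(g,D)}\Big).\tag{14}$$

**A Fourier bound.** Esseen's inequality [15], [16, Chapter 1] states that a real random variable with characteristic function $\psi$ gives mass at most $2\Delta\int_{-1/\Delta}^{1/\Delta}|\psi|$ to any interval of length $\Delta$. If $\varphi$ is the characteristic function of $N$, then
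$$m_x\le2\Delta\int_{-1/\Delta}^{1/\Delta}|\varphi(\theta)|^x\,d\theta.\tag{15}$$
Let $n_0$ be the smallest point of the support of $Q$, and let $\tilde N=N-n_0$. For an independent copy $N'$ of $N$,
$$1-|\varphi(\theta)|^2=\mathbb E[1-\cos\theta(N-N')]\ge q_{n_0}\mathbb E[1-\cos\theta\tilde N].$$
With $c_0=q_{n_0}/2$, this gives
$$|\varphi(\theta)|^x\le\exp\big(-c_0x\,\mathbb E[1-\cos\theta\tilde N]\big).\tag{16}$$

Define $\tilde P$ and $\tilde V$ from $\tilde N$ as $P$ and $V$ were defined from $N$. Then $P(t+n_0)=\tilde P(t)$ and $V(t+n_0)\le2n_0^2+2\tilde V(t)$. Since $x\le gL$, for all $t\ge0$,
$$\frac{\min\{x,1/\tilde P(t)\}}{D+\tilde V(t)}\le(2n_0^2+2)\,L\,\Lambda(g,D).\tag{17}$$

**The smoothing scale.** Let
$$\ell=\inf\{t\ge\Delta:\ x\tilde V(t)\le L^2t^2\}.$$
This is finite because $\tilde V(t)\le\lambda t$. Since $\tilde V$ is nondecreasing, $\ell^2/x\ge\tilde V(\ell)/L^2$. In case (i), $\tilde V(\ell)\ge\tilde V(\Delta)$, which is a positive constant. In case (ii), $\ell^2/x\ge\Delta^2/n\ge D$. In both cases,
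$$\frac{x}{\ell^2}=O\Big(\frac{L^2}{D+\tilde V(\ell)}\Big).\tag{18}$$

**High frequencies.** If $1/\ell<|\theta|\le1/\Delta$, then $t=1/|\theta|$ lies in $[\Delta,\ell)$. Since $1-\cos u\ge u^2/3$ for $|u|\le1$,
$$x\,\mathbb E[1-\cos\theta\tilde N]\ge\frac{x\tilde V(t)}{3t^2}>\frac{L^2}3.$$
By (16), these frequencies contribute at most $4e^{-c_0L^2/3}$ to (15).

**Low frequencies.** For $u>\ell$ and $s\ge0$, the interval $[-u/\ell,u/\ell]$ is covered by at most $2u/\ell$ periods of the cosine. Therefore
$$\int_{-1/\ell}^{1/\ell}e^{-s(1-\cos\theta u)}d\theta\le\frac2\ell\int_{-\pi}^{\pi}e^{-s(1-\cos v)}dv=O\Big(\frac1{\ell\sqrt{1+s}}\Big).$$
Take $s=c_0x\tilde P(\ell)$. If $s>0$, then (16) and Jensen's inequality give
$$|\varphi(\theta)|^x\le\mathbb E\big[e^{-s(1-\cos\theta\tilde N)}\,\big|\,\tilde N>\ell\big].$$
Hence $\int_{-1/\ell}^{1/\ell}|\varphi|^x=O\big(\ell^{-1}(1+x\tilde P(\ell))^{-1/2}\big)$. For $s=0$ this bound is trivial.

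Adding the two ranges, and using $x\le gL=2^{O(L)}$, we find
$$\frac{x\,m_x}\Delta=O\Big(1+\frac{x}{\ell\sqrt{1+x\tilde P(\ell)}}\Big).$$
The square of the last fraction is at most $(x/\ell^2)\min\{x,1/\tilde P(\ell)\}$. By (17) and (18), this is $O(L^3\Lambda(g,D))$, which proves (14). ∎

## Appendix B. Proof of Lemma 3

If $n=0$, then $G$ determines $X$, so such values of $G$ contribute nothing. Let $\eta=1-q_0$ and
$$A'=\{a\in A:S[a]\ge\eta n/2\}.$$
For $a\in A$, the count $S[a]$ stochastically dominates a $\mathrm{Bin}(n,\eta)$ variable. That variable is at most $n$ and has mean $\eta n$, so it reaches $\eta n/2$ with probability at least $\eta/2$. These events are independent given $X$. By Chebyshev's inequality, $|A'|<K/L^2$ has probability $O(L/K)$. Such values of $G$ contribute at most $O(L/K)\cdot K\log(M+1)=O(L^2)$.

For the rest of the proof we condition on a value of $G$ with $n\ge1$ and $|A'|\ge K/L^2$.

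Keep only the first $n$ reads of each string in $A$, and all reads of the other strings. Let $S'$ be the counts of the kept reads, and let $Y'$ be their output histogram. The numbers of discarded reads are determined by $G$, so their histogram is independent of $(X,S,Y')$. Hence $I(X;Y\mid T)\le I(X;Y'\mid T)$.

Let $Y^\circ$ be the output histogram of the first $m=\lceil\eta n/2\rceil$ reads of each string in $A'$. It is a summand of $Y'$, and it is independent of $(X,S,Y'-Y^\circ)$. Therefore
$$I(X;Y\mid T)\le H(Y'\mid T)-H(Y^\circ).$$
The lemma follows from the two bounds
$$\text{(B1)}\quad H(Y'\mid T)\le\tfrac K2\log n+O(KL^{2/3}),\qquad\text{(B2)}\quad H(Y^\circ)\ge\tfrac K2\log n-O(KL^{2/3}).$$

### B.1 Proof of (B1)

Let $\tilde S$ equal $S'$ on $A$ and $\Delta T$ outside $A$. It is a function of $T$, and
$$\|S'-\tilde S\|\le\Delta\sqrt K\le2\sqrt{nDK}.$$
Take a $1$-net, as in (10), of the ball of radius $2\sqrt{nDK}$ in $\mathcal E$. Let $v$ be the net point closest to the projection of $S'-\tilde S$ onto $\mathcal E$. Then $H(v)=o(K)$, and by (9),
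$$\|W(S'-\tilde S-v)\|\le1+\|W\Pi\|\,\|S'-\tilde S\|\le\sqrt{nK}\,2^{O(L^{2/3})}.$$
Since $X[a]\le n$ outside $A$, inequality (11) gives $\mathbb E\|Y'-WS'\|^2\le(1+\lambda)nK$.

Round $W(\tilde S+v)$ to an integer vector $\hat Y$. This is a function of $(T,v)$, and
$$\mathbb E\|Y'-\hat Y\|^2\le nK\,2^{O(L^{2/3})}.$$
An integer variable with second moment $s$ has entropy at most $\frac12\log(2\pi e(s+1/12))$. Apply this to each coordinate in $H(Y'\mid T)\le H(v)+H(Y'-\hat Y)$. Concavity of the logarithm then gives (B1).

### B.2 Proof of (B2)

**The reads of $A'$ reach almost every string.** Let $f(y)=\sum_{a\in A'}W(y|a)$. We claim that
$$f(y)\ge2^{-L^{2/3}}\quad\text{for all but at most }K/L\text{ strings }y.\tag{19}$$
Let $h$ be the Hamming distance from a uniform string to $A'$. By the bounded differences inequality [17], each of the events $h\ge\mathbb Eh+u$ and $h\le\mathbb Eh-u$ has probability at most $e^{-2u^2/L}$. Since $\Pr(h=0)\ge L^{-2}$, we have $\mathbb Eh\le\sqrt{L\ln L}$. So the set $A^+$ of strings within distance $r=L^{3/5}$ of $A'$ omits at most $K/(2L)$ strings.

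As $W$ is doubly stochastic, Markov's inequality gives $\sum_{a\in A^+}W(y|a)\ge1/2$ for all but $K/L$ strings $y$. Map each string of $A^+$ to a nearest string of $A'$. This multiplies $W(y|\cdot)$ by at least $p^r$, and each image has at most $(L+1)^r$ preimages. For these $y$ we obtain $f(y)\ge\frac12(p/(L+1))^r$, which proves (19).

**These reads carry entropy.** Let $k=\lceil\log L\rceil$ and $b=2^k$. View the BSC as replacing each bit by a fresh uniform bit with probability $2p$. Call a read *scrambled* if its first $k$ bits are all replaced. This has probability $(2p)^k=L^{-O(1)}$, independently of the other bits.

For $z\in\{0,1\}^{L-k}$, let $R_z$ be the number of scrambled reads in $Y^\circ$ whose output ends in $z$. It is a sum of independent indicators, and $\mathbb ER_z\ge m(2p)^kf(y)$ for every $y$ ending in $z$.

Put $\nu=n2^{-2L^{2/3}}$. If $\nu<L$, then $\log n=O(L^{2/3})$ and (B2) is trivial. Otherwise, (19) gives $\mathbb ER_z\ge2\nu$ for all but a $1/L$ fraction of the suffixes $z$. For each of these, Chebyshev's inequality gives $\Pr(R_z<\nu)\le2/L$.

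Now condition on which reads are scrambled, on all output suffixes, and on the outputs of all unscrambled reads. Then $Y^\circ$ is a known vector plus independent uniform multinomial vectors on disjoint coordinates. The one for suffix $z$ has $R_z$ trials and $b$ cells.

For $R\ge1$ trials, each outcome $(r_1,\dots,r_b)$ of such a multinomial has probability
$$\frac{\prod_i\Pr(\mathrm{Pois}(R/b)=r_i)}{\Pr(\mathrm{Pois}(R)=R)}\le(b/R)^{b/2}\,e\sqrt R.$$
Here we used Stirling's formula and the bound $u^{-1/2}$ on the atoms of $\mathrm{Pois}(u)$. The entropy of the multinomial is therefore at least $\frac{b-1}2\log R-O(b\log b)$. Summing over the $K/b$ suffixes,
$$H(Y^\circ)\ge\Big(1-\frac3L\Big)\Big(1-\frac1b\Big)\frac K2\log\nu-O(K\log L).$$
Since $b\ge L$ and $\log\nu=O(L)$, this gives (B2). ∎

## Appendix C. Proof of Theorem 2

For each lower bound we construct $J$ levels and a rule that recovers a uniformly chosen level $x$ from $Z_x$ with error probability $\epsilon\to0$. Markov's inequality and Lemma 1, with $\delta=\sqrt\epsilon$, then give $K[(1-o(1))\log J-3]$ bits.

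For each upper bound we use (7) and $I(X;Y)\le\sum_aI(X[a];S[a])$. It then suffices to bound $I(U;Z_U)$ over all variables $U$ on $\{0,\dots,M\}$.

### C.1 Finite mean

**Lower bound.** Let $r=L/\log L$. For each of the $\Theta(L)$ even integers $k\in[\frac12\log g,\log g]$, put $t_k=2^k/r$ and take the levels
$$x=2^{k-1}+j\lceil5t_k/\lambda\rceil,\qquad0\le j<\lambda r/12.$$
They lie in $[2^{k-1},2^k]$. In total there are $J=\Theta(L^2/\log L)$ levels, so $\log J=(2-o(1))\log L$.

Assign to such a level the open interval of radius $t_k$ around $x\mu(t_k)$. Since $t_k\to\infty$, we have $0.9\lambda\le\mu(t_k)\le\lambda$. The intervals for one value of $k$ are therefore disjoint. They lie in $[0.4\lambda2^k,1.1\lambda2^k]$, so those for different even $k$ are disjoint as well.

By (2), $Z_x$ misses its interval with probability at most
$$\epsilon_k=\mathbb E\min\{2^k,\ N^2r^22^{-k}\}.$$
For fixed $N$, split the sum over $k$ at $2^k=Nr$. Each part is a geometric series with sum at most $2Nr$. Hence $\sum_k\epsilon_k\le4\lambda r$, and the average error probability is $O(r/L)=o(1)$.

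**Upper bound.** Let $Q$ be the law (3). For large $x$, put
$$t=\Big\lfloor\frac{x}{\log x\,(\log\log x)^4}\Big\rfloor.$$
Then $\Pr(t<N\le2t)=\Omega((\log\log x)^2/x)$. So with probability at least $1-1/\log x$, some summand of $Z_x$ falls in $(t,2t]$.

Condition on whether this happens and, if it does, on the index of the first such summand and on the values of all the others. The remaining summand has the law of $N$ given $t<N\le2t$, whose atoms are $O(1/t)$. Hence
$$H(Z_x)\ge\Big(1-\frac1{\log x}\Big)(\log t-O(1))\ge\log x-\log\log x-O(\log\log\log x).$$
Inequality (13), with $\Delta=1$ and $n=M$, now gives $I(U;Z_U)\le2\log L+O(\log\log L)$.

### C.2 Arbitrary mean

**Lower bound.** Let $k=\lceil\log L\rceil$. Take the levels $x_j=k^{2j}$ for $1\le j\le J=\lfloor\log g/(2\log k)\rfloor$, so that $\log J=(1-o(1))\log L$.

For $0\le j\le J$, let $\theta_j$ be the smallest median of $Z_{k^{2j+1}}$. These medians are nondecreasing, and $\theta_0\ge1$ because $q_0^k<1/2$. Assign to $x_j$ the interval $(\theta_{j-1},\theta_j]$.

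The variable $Z_{k^{2j+1}}$ is a sum of $k$ independent copies of $Z_{x_j}$. So $\Pr(Z_{x_j}\le\theta_j)^k\ge1/2$.

Likewise, $Z_{x_j}$ is a sum of $k$ independent copies of $Z_{k^{2j-1}}$, each of which reaches $\theta_{j-1}$ with probability at least $1/2$. If two of them do, then $Z_{x_j}>\theta_{j-1}$. The total error probability is at most
$$1-2^{-1/k}+(k+1)2^{-k}=o(1).$$

**Upper bound.** Let $\xi$ be the reciprocal of the square of a standard normal variable. This is the Lévy distribution, so a sum of $x$ independent copies has the law of $x^2\xi$. Let $Q$ be the law of a Poisson variable with random mean $\xi$. Then $Z_x$ is Poisson with random mean $x^2\xi$.

Let $B=\lceil\log(1+U)\rceil$, so that $H(B)\le\log L+O(1)$. Given $B=j\ge1$, the output depends on $U$ only through $2\log U+\log\xi$, and $2\log U$ lies in an interval of length $2$. The variable $\log\xi$ has finite variance and a bounded density, so its differential entropy $h(\log\xi)$ is finite. Therefore
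$$I(U;Z_U\mid B=j)\le\tfrac12\log\big(2\pi e(1+\operatorname{Var}\log\xi)\big)-h(\log\xi)=O(1).$$
It follows that $I(U;Z_U)\le\log L+O(1)$. ∎

## Appendix D. Proofs of the corollaries

### D.1 Proof of Corollary 2

If $Q$ has finite variance, then $V$ is bounded and $P(\lambda g)\le1/g$. So $\Lambda(g,D)=\Theta(g/D)$, and the cutoff $t=\lambda g$ attains this order.

For any $Q$ and any $c>1$,
$$(t/c)^2\big(P(t/c)-P(t)\big)\le V(t)\le\int_0^t2sP(s)\,ds.\tag{20}$$
If $P(t)=\Theta(t^{-\alpha})$ with $1<\alpha<2$, a large constant $c$ gives $V(t)=\Theta(t^{2-\alpha})$ for large $t$. The function $\min\{g,t^\alpha\}/(D+t^{2-\alpha})$ increases up to $t=g^{1/\alpha}$ and decreases afterwards. Hence
$$\Lambda(g,D)=\Theta\Big(\frac g{D+g^{2/\alpha-1}}\Big).$$
Substituting this in Theorems 1 and 3 proves the corollary. Both cutoffs used here have $1/P(t)=\Omega(g)$, as Section 5.3 requires. ∎

The fourth row of the table follows in the same way. If $P(t)=\Theta(t^{-1}2^{-(\log t)^\gamma})$, the mean is finite and (20) gives $V(t)=\Theta(t\,2^{-(\log t)^\gamma})$. For $D=1$, the ratio in (1) is then $\Theta(2^{2(\log t)^\gamma})$ until $1/P(t)$ reaches $g$, and it is nonincreasing afterwards. The change occurs at $\log t=(1-o(1))\log g$. Thus $\Phi(g,1)=(1+o(1))(\log g)^\gamma$.

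### D.2 Proof of Corollary 1

The values of $g$ for consecutive $L$ have a bounded ratio. By Theorem 1, $\tilde C=\kappa(1/\beta-1)$, where
$$\kappa=\liminf_{g\to\infty}\frac{\Phi(g,1)}{\log g}$$
and $g$ now ranges over the reals. Since $\Lambda(g,1)\le g$, we have $0\le\kappa\le1/2$.

**Lower bound.** For $1<s<\alpha$, take $t=g^{1/s}$. Then $P(t)=O(1/g)$ and $V(t)\le t^{2-s}\,\mathbb EN^s$. So $\Lambda(g,1)=\Omega(g^{2-2/s})$, and letting $s\uparrow\alpha$ gives $\kappa\ge1-1/\alpha$. Power laws attain this bound, by Appendix D.1.

**Upper bound.** For $\alpha<s<2$, there are arbitrarily large $u$ with $P(u)\ge u^{-s}$, since otherwise all moments of order below $s$ would be finite. Take $g=u^2$ and consider a cutoff $t$.

If $P(t)\ge u^{-s}/2$, the ratio in (1) is at most $2u^s$. Otherwise $t>u$ and $V(t)\ge u^2(P(u)-P(t))\ge u^{2-s}/2$, so the ratio is again at most $2u^s$. Hence $\kappa\le s/4$, and letting $s\downarrow\alpha$ gives $\kappa\le\alpha/4$.

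**Sharpness of the upper bound.** Fix $\alpha\in(1,2)$. Put mass $t_j^{-\alpha}$ at $t_j=2^{j!}$ for $j\ge1$, and the remaining mass at $0$. Then $\mathbb EN^s$ is finite exactly for $s<\alpha$. Moreover $P(t_j)\le2t_{j+1}^{-\alpha}$ and $V(t_j)=O(t_j^{2-\alpha})$.

For $t_j^\alpha\le g<t_{j+1}^\alpha$, the cutoffs $t_{j-1}$ and $t_j$ give
$$\Lambda(g,1)\ge\max\big\{t_j^{\alpha-o(1)},\ \Omega(g\,t_j^{\alpha-2})\big\}.$$
Use the first term if $t_j\ge\sqrt g$, and the second otherwise. In both cases $\Lambda(g,1)\ge g^{\alpha/2-o(1)}$, so $\kappa=\alpha/4$. ∎
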